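# The Size of Linear Descriptions for Piecewise Linear Optimization with Several Rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cuts for the *SOS2* model of separable piecewise linear optimization usually come from a single row. We ask how large a complete linear description of the model must be when auxiliary variables are allowed. Fix the number $n\ge 3$ of variables and the number $m\ge1$ of rows, and let the number $T$ of segments grow. We give a description of size $T^{\min\{\lceil (n+m)/2\rceil,\lfloor (2n+1)/3\rfloor\}}$, up to logarithmic factors, which also covers lower semicontinuous costs and fixed charges. We then construct instances with equally spaced breakpoints that need $\Omega(T^{\min\{\lceil (n+m)/2\rceil,\lfloor 2n/3\rfloor\}})$ inequalities. The exponents agree unless $n\equiv1 \pmod 3$ and $m\ge(n-1)/3$. Among these cases we settle $n=4$, and a gap of one remains in the others. For the binary variables of the disaggregated model alone, the exponent is $\lceil n/2\rceil$ for every $m$.

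*Key words:* Piecewise Linear Optimization, Special Ordered Sets, Extended Formulations, Lower Bounds

## 1 Introduction

We consider problems of the form

$$
\min\Big\{\sum_{j\in N}f_j(x_j)\;:\;\sum_{j\in N}g_{ij}x_j\le b_i\ \ \forall i\in\{1,\dots,m\},\quad 0\le x_j\le u_j\ \ \forall j\in N\Big\},
$$

where $N=\{1,\dots,n\}$, $g_{ij}\ge0$, and each $f_j$ is piecewise linear and lower semicontinuous.

Keha et al. [8] derived cuts for the *SOS2* model of this problem when the costs are continuous. Vielma, Keha and Nemhauser [15] treated jumps and fixed charges, and Zhao and de Farias [17] found further facets. All of these inequalities come from one row relaxations. It is also observed in [15] that lifting the binary variables of the disaggregated model [4,12] misses many valid inequalities.

We want to know how far this polyhedral approach can be taken. Let $X(n,m,T)$ be the worst-case number of inequalities needed to describe the convex hull of the model with $T$ segments per function, when arbitrary auxiliary variables may be used. For fixed $n\ge3$ and $m\ge1$ we prove

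$$
\Omega\big(T^{\min\{\lceil (n+m)/2\rceil,\ \lfloor 2n/3\rfloor\}}\big)\ \le\ X(n,m,T)\ \le\ O\big(T^{\min\{\lceil (n+m)/2\rceil,\ \lfloor (2n+1)/3\rfloor\}}\log^{2m}T\big).\tag{1}
$$

Up to rounding, each row adds one half to the exponent until it reaches $2n/3$, and further rows add nothing. The increase comes from the variables that lie strictly between two breakpoints: for the binary variables alone the exponent stays at $\lceil n/2\rceil$. For example, with $n=30$ the exponent is 15 for the binary variables, 16 for one row, 18 for five rows, and 20 for nine or more rows.

The closest earlier lower bounds concern 0-1 knapsack polytopes. The bound of Pokutta and Van Vyve [11] was strengthened through the work of Göös, Jain and Watson [5], and Pelleriti and Pokutta [10] recently made it exponential in the number of items. Grouping the items into $n$ blocks then gives $X(n,1,T)\ge T^{cn}$ for large $T$ and an unspecified $c>0$. By (1), no one row construction can go beyond the exponent $n/2+1$. Polynomial lower bounds for other families of slack matrices appear in [9], and formulations of a single *SOS2* constraint are studied in [14].

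Section 2 fixes the model and Section 3 proves the upper bound. Section 4 constructs the hard instances and Section 5 proves the lower bounds. Section 6 treats the binary variables.

## 2 *SOS2* model and extended formulations

In this section we set up the notation and recall two standard facts. Given breakpoints $0=d_j^0\le\dots\le d_j^T=u_j$, write $x_j=\sum_kd_j^k\lambda_j^k$. Let $S$ be the set of $\lambda\ge0$ such that

$$
\sum_{j\in N}g_{ij}x_j\le b_i\quad\forall i,\qquad \sum_{k=0}^T\lambda_j^k=1\quad\forall j,\qquad(\lambda_j^k)_{k=0}^T\text{ is }SOS2\quad\forall j.
$$

The last condition says that $\lambda_j$ is supported on at most two consecutive indices. Let $P=\operatorname{conv}(S)$. Breakpoints may repeat, so the semicontinuous model of [15] is included at the price of doubling $T$.

The *extension complexity* $\operatorname{xc}(Q)$ of a polytope $Q$ is the least number of inequalities in a linear system whose solution set maps affinely onto $Q$. Equations are not counted. Thus $X(n,m,T)$ is the maximum of $\operatorname{xc}(P)$ over all data. Implied constants depend only on $n$ and $m$.

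Taking faces or affine images does not increase $\operatorname{xc}$. We also use the following.

* (Balas [1].) For polytopes $Q_i$ we have $\operatorname{xc}(\operatorname{conv}\bigcup_iQ_i)\le\sum_i(\operatorname{xc}(Q_i)+1)$.
* (Yannakakis [16].) There are $\operatorname{xc}(Q)+1$ nonnegative functions on $Q$ such that every affine function that is nonnegative on $Q$ is a nonnegative combination of them.

The functions in the second fact are the constant 1 and the slacks of the extended system at chosen preimages.

## 3 An extended formulation for any number of rows

In this section we group the extreme points of $P$ by their fractional variables. Each group is either listed or described by the meet-in-the-middle method of Horowitz and Sahni [7]. The first proposition is the several row form of an observation in [8].

**Proposition 1** *Let $\lambda$ be an extreme point of $P$ and let $F$ be the set of $j$ for which $\lambda_j$ is not a unit vector. For $j\in F$, the segment supporting $\lambda_j$ has positive length. Moreover, there is a set $R$ of $|F|$ tight rows such that $(g_{ij})_{i\in R,j\in F}$ is nonsingular.*

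**PROOF.** Let $l_j$ be the length of the segment supporting $\lambda_j$. Consider the matrix $(g_{ij}l_j)$, indexed by the tight rows and by $F$. If its columns were dependent, we could shift weight within these segments in two opposite directions and remain in $S$. So the columns are independent, and both claims follow. ∎

In particular, requiring the fixed charge variables of [15] to be binary does not change $P$.

The next proposition uses the usual decomposition of dominance relations [2]. Unit vectors are denoted by $\mathbf e_a$.

**Proposition 2** *Let $p_a\in\mathbb R^d$ for $a\in A$ and $q_{a'}\in\mathbb R^d$ for $a'\in A'$, and let $K=|A|+|A'|\ge2$. Then $Q=\operatorname{conv}\{(\mathbf e_a,\mathbf e_{a'}):p_a\le q_{a'}\}$ satisfies $\operatorname{xc}(Q)\le K\lceil\log_2K\rceil^d$. If $d=1$ then $\operatorname{xc}(Q)=O(K)$, and this remains true for the condition $0\le q_{a'}-p_a\le1$.*

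**PROOF.** In each coordinate, sort the $K$ values, placing those from $A$ first in a tie. Write the ranks with $\lceil\log_2K\rceil$ bits. The inequality in this coordinate holds exactly when the ranks of $a$ and $a'$ begin with $w0$ and $w1$ for some string $w$.

The feasible pairs therefore form a union of products $A_w\times A'_w$, indexed by $d$-tuples $w$ of strings. Each element occurs in at most $\lceil\log_2K\rceil^d$ products. Introduce a nonnegative variable for each occurrence. Require the totals over $A_w$ and $A'_w$ to be equal, and these common totals to add up to 1. Summing over $w$ maps this system onto $Q$.

For $d=1$, join the sorted elements by a directed path. Add arcs from a source to $A$ and from $A'$ to a sink. The unit flows project onto $Q$. Finally, the condition $0\le q_{a'}-p_a\le1$ splits, over the integers $l$, into the cases

$$\lfloor p_a\rfloor=\lfloor q_{a'}\rfloor=l,\ \ p_a\le q_{a'}\qquad\text{and}\qquad\lfloor p_a\rfloor=\lfloor q_{a'}\rfloor-1=l,\ \ q_{a'}-1\le p_a.$$

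Each element occurs in at most two cases, so Balas' bound finishes the proof. ∎

**Theorem 1** *For fixed $n,m\ge1$ the upper bound in (1) holds. For $m=1$ it holds without the logarithmic factor.*

**PROOF.** Fix $F$ and $R$ as in Proposition 1 and let $r=|F|\le m$. Let $S_{F,R}$ consist of the points of $S$ at which the rows in $R$ are tight, $\lambda_j$ is a unit vector for $j\notin F$, and $\lambda_j$ is supported on a segment of positive length for $j\in F$. There are $O(1)$ such sets and together they contain all extreme points. It suffices to describe their convex hulls, which we do in two ways.

First, the breakpoints chosen outside $F$ determine $x_j$ for $j\in F$. Each $x_j$ lies in at most two segments of positive length. Hence $|S_{F,R}|=O(T^{n-r})$, and the points can be listed.

Second, we may fix the segments of the variables in $F$, in at most $T^r$ ways. Then $\lambda$ is an affine function of the $n-r$ remaining unit vectors. Feasibility amounts to $m-r$ rows and $2r$ segment bounds, all linear in these vectors. Divide $N\setminus F$ into two halves, and let $A$ and $A'$ be the sets of breakpoint choices on the halves. Proposition 2 with $d=m+r$ gives total size

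$$O\big(T^r\,T^{\lceil(n-r)/2\rceil}\log^{m+r}T\big)=O\big(T^{\lceil(n+r)/2\rceil}\log^{2m}T\big).$$

The better exponent is $e=\min\{n-r,\lceil(n+r)/2\rceil\}$. It satisfies $e\le\lceil(n+m)/2\rceil$ and $3e\le(n-r)+(n+r+1)=2n+1$.

If $m=1$, feasibility is either a single inequality or the condition that one weight lies in $[0,1]$. The last part of Proposition 2 then removes the logarithm. ∎

## 4 Hard instances

In this section we build a face of $P$ whose points correspond to the integer solutions of $\rho$ linear equations and have $r$ fractional variables. Throughout Sections 4 and 5, $\rho\ge1$ and $0\le r\le m$ are integers with

$$n=2\rho+r+1,\qquad\text{and either }\ n\le3\rho\ \text{ or }\ (n,\rho,r)=(4,1,1).\tag{2}$$

In both cases $r\le\rho$. Let $F=\{1,\dots,r\}$.

### 4.1 The equations

Given a $\rho\times n$ matrix $H$, call the vectors in its kernel *words*. For $I\subseteq N$, let $z_I$ be $z$ with the entries outside $I$ set to zero. For a nonzero subspace $\Lambda$ of words, let $J$ be the union of their supports and define

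$$\mathcal I(\Lambda)=\{I\subseteq J:\ I\ne\emptyset,\ Hz_I=0\ \ \forall z\in\Lambda\}.$$

This family contains $J$. If it contains $I\ne J$, it also contains $J\setminus I$.

**Proposition 3** *There is a nonnegative integer matrix $H$, whose first $\rho$ columns form the identity, with the following properties for every $\Lambda$. Each member of $\mathcal I(\Lambda)$ has at least $\rho+1$ elements. If $n\le3\rho$, then $\mathcal I(\Lambda)$ has the form $\{J\}$ or $\{J,I,J\setminus I\}$.*

**PROOF.** For $n=4$ take $H=(1,1,1,1)$. For $n\le3\rho$ we require that any $\rho$ columns be independent, and that the spans of any four disjoint sets of columns intersect in $\{0\}$.

The codimensions of four such spans add up to at least $4\rho-n\ge\rho$. So each requirement holds on a nonempty Zariski open set of matrices. The requirements are invariant under row operations, and positive integer points are Zariski dense. Hence they can all be met by a matrix of the stated form.

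Take $z\in\Lambda$ with support $J$. Nonzero words have at least $\rho+1$ nonzero entries, which gives the first property. Suppose that $I,I'\in\mathcal I(\Lambda)\setminus\{J\}$ define different bipartitions of $J$. Then

$$Hz_{I\cap I'}=-Hz_{I\setminus I'}=-Hz_{I'\setminus I}=Hz_{J\setminus(I\cup I')},$$

so all four vectors are zero. At least three of the four sets are nonempty, and each of these supports a nonzero word. This gives $n\ge3(\rho+1)$, a contradiction. ∎

### 4.2 The face

Fix this $H$ and let $L=\lfloor(T-1)/3\rfloor\ge1$. On $\{0,\dots,L\}^n$ the vector $Hv$ takes $O(L^\rho)$ values. So there is a $\beta$ for which

$$V=\{v\in\{0,\dots,L\}^n:Hv=\beta\}\qquad\text{satisfies}\qquad|V|=\Omega(T^{n-\rho}).\tag{3}$$

Let $\theta(v)=\sum_j\theta_jv_j$ have nonnegative integer coefficients, to be chosen later, with $\theta_j=0$ for $j\in F$. Call a function on $V$ *admissible* if it has the form

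$$\varphi(v)=\sum_{j\in N}c_j(v_j)+\sum_{j\in F}s_j(v_j)\,\theta(v)\tag{4}$$

for arbitrary real functions $c_j$ and $s_j$. For fixed $v^0$, an expression of this form in $z=v-v^0$ is also admissible.

**Proposition 4** *For every such $\theta$ there is an instance with $m$ rows, nonnegative rational coefficients and $d_j^k=k$ that has the following property. With $D=\operatorname{xc}(P)+1$, there are functions $\psi_1,\dots,\psi_D:V\to\mathbb R_+$ such that every nonnegative admissible function is a nonnegative combination of them.*

**PROOF.** As in [11], we merge equations by treating them as digits. Let $h_i$ be the rows of $H$, let $\bar r=\max\{r,1\}$, and let the integer $W$ exceed all entries of $Hv$ on $\{0,\dots,L\}^n$. Put

$$(\tilde h_1,\tilde\beta_1)=(h_1,\beta_1)+\sum_{i>\bar r}W^i(h_i,\beta_i),\qquad(\tilde h_i,\tilde\beta_i)=(h_i,\beta_i)\quad(2\le i\le\bar r).$$

On $\{0,\dots,L\}^n$, the $\bar r$ equations $\tilde h_iv=\tilde\beta_i$ define $V$. Their first $r$ columns are still unit vectors.

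Choose a rational $\eta>0$ with $\eta\theta\le1$ on $\{0,\dots,L\}^n$. If $r\ge1$, use the rows

$$\tilde h_ix+\tfrac{\eta}{3}\theta(x)\le3\tilde\beta_i+1,\qquad i=1,\dots,r.$$

If $r=0$, use the row $\tilde h_1x\le3\tilde\beta_1$. Repeat rows to obtain $m$ in total.

Consider the face of $P$ on which all rows are tight and the only variables that may be positive are $\lambda_j^{3a}$ for $j\in N$ and $\lambda_j^{3a+1}$ for $j\in F$, where $0\le a\le L$. By the *SOS2* condition, a point of $S$ on this face has $x_j=3v_j$ for $j\notin F$ and $x_j=3v_j+t_j$ for $j\in F$. Here $v\in\{0,\dots,L\}^n$ and $t_j\in[0,1]$. Row $i\le r$ reads

$$3(\tilde h_iv-\tilde\beta_i)=1-t_i-\eta\theta(v)\in[-1,1],$$

so both sides vanish. Thus the points of $S$ on the face correspond exactly to the points of $V$. The same is immediate when $r=0$.

At these points, $\lambda_j^{3a}+\lambda_j^{3a+1}$ is the indicator of $v_j=a$. For $j\in F$, $\lambda_j^{3a}/\eta$ is this indicator times $\theta(v)$. So every function (4) is linear in $\lambda$, and Yannakakis' result applied to the face gives the claim. ∎

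## 5 Lower bounds

In this section we show that $D=\Omega(|V|)$ for a suitable $\theta$. For each $v^0\in V$ we construct a nonnegative admissible function that is positive at $v^0$ and vanishes on a large random set. Some $\psi_i$ must then do the same. The random set is designed so that one $\psi_i$ can serve only a bounded number of points $v^0$ in expectation.

### 5.1 A random colouring

The colour classes below are Bohr sets [13] in which a few conditions may fail. Let $\|w\|$ denote the $\ell_\infty$ distance from $w$ to the integer lattice.

**Proposition 5** *For $0<\varepsilon<1/2$ there is $\zeta=\zeta(n,\varepsilon)\in(0,1)$ with the following property. Let $\Lambda\subseteq\mathbb R^n$ be a subspace and $u\in\Lambda$. Let $Z\subset\Lambda\cap\mathbb Z^n$ be finite and nonempty, with at most $\delta|Z|$ points in any proper affine subspace of $\Lambda$. If $\alpha$ is uniform in $[0,1)$, then with probability at least $1-\delta/\zeta^2$, at least $\zeta|Z|$ points $z\in Z$ satisfy $\|\alpha z-u\|\le\varepsilon$.*

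**PROOF.** Expand

$$\chi(w)=\prod_{j\in N}\cos^{2\ell}(\pi w_j)=\sum_{a\in\mathbb Z^n}c_a\exp(2\pi\mathrm i\,a\cdot w).$$

The coefficients are nonnegative, they add up to 1, and $c_0\ge(2\ell+1)^{-n}$. Choose $\ell$ so large that $\cos^{2\ell}(\pi\varepsilon)\le c_0/3$, and put $\zeta=c_0/3$.

Average $\chi(\alpha z-u)$ over $z\in Z$. The terms with $a\perp\Lambda$ contribute at least $3\zeta$. For any other $a$, the second absolute moment in $\alpha$ of the average of $\exp(2\pi\mathrm i\,\alpha\,a\cdot z)$ equals the fraction of pairs $z,z'\in Z$ with $a\cdot z=a\cdot z'$. This is at most $\delta$. So these terms together have $L^2$ norm at most $\sqrt\delta$.

By Chebyshev's inequality, the whole average is at least $2\zeta$ with probability at least $1-\delta/\zeta^2$. The claim follows because $\chi\le1$ everywhere and $\chi(w)\le\zeta$ when $\|w\|>\varepsilon$. ∎

A *type* is a pair $(\mathcal I(\Lambda),\sigma)$, where $\Lambda$ is a nonzero rational subspace of words and $\sigma$ is the sign vector of an element of $\Lambda$ with support $J$. There are finitely many types, and they come in pairs $(\mathcal I,\pm\sigma)$. An *orientation* is a set of types containing at least one from each pair.

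A *colouring* consists of a set of colours, each having a type, and an assignment of at most one colour to each $(j,a)\in N\times\mathbb Z$. Position $j$ of an integer word $z$ has the colour of $(j,z_j)$. The word is *coloured* if all its nonzero positions have a colour. It is *pure* if, in addition, they all have the same colour and the support of $z$ is the set $J$ of that colour. A point $v^0$ of a set $B$ is *isolated in $B$* if $B-v^0$ contains no pure word.

**Proposition 6** *For every orientation there are a constant $C$ and a random colouring, using only types in the orientation, such that:*

*(i) if $(j,a)$ has a colour of type $(\mathcal I,\sigma)$, then $\operatorname{sign}(a)=\sigma_j\ne0$;*

*(ii) in a coloured word, the positions having a given colour of type $(\mathcal I,\sigma)$ form either the empty set or a member of $\mathcal I$;*

*(iii) for every finite $B\subset\mathbb Z^n$ on which $Hv$ is constant, the expected number of points isolated in $B$ is at most $C$.*

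**PROOF.** Let $h$ be the largest row sum of $H$, $\gamma=2^{-n-2}$ and $\varepsilon=\gamma/(5h)$. Since $H$ is integral, $\|Hw\|\le h\|w\|$. For each type let

$$U(\mathcal I)=\{u\in\mathbb R^n:\ \|Hu_I\|\ge\gamma\ \text{ for all nonempty }I\subseteq J\text{ with }I\notin\mathcal I\}.$$

No singleton belongs to $\mathcal I$, so $\|u_j\|\ge5\varepsilon$ for $u\in U(\mathcal I)$ and $j\in J$.

Every rational $\Lambda$ meets $U(\mathcal I(\Lambda))$. To see this, let $u$ be a combination of an integer basis of $\Lambda$ with independent uniform coefficients in $[0,1)$. For each $I$ in the definition, some entry of $Hu_I$ is uniform modulo 1. So $u$ fails with probability at most $2^n\cdot2\gamma<1$.

*Construction.* For each type in the orientation, choose a finite $\varepsilon$-net of $U(\mathcal I)$ with respect to $\|\cdot\|$, contained in $U(\mathcal I)$. Create one colour $\tau$ of that type for each net point $u^\tau$.

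Let $\mathcal O$ be an index set with one block of $n(2n+1)+1$ indices for each colour. Draw independent uniform $\alpha_\omega\in[0,1)$ for $\omega\in\mathcal O$. Put $u^{\tau,\omega}=u^\tau$ if $\omega$ is in the block of $\tau$, and $u^{\tau,\omega}=0$ otherwise. Give $(j,a)$ the colour $\tau$ if the sign condition in (i) holds and

$$\|\alpha_\omega a-u_j^{\tau,\omega}\|\le2\varepsilon\quad\text{for all but at most }2n+1\text{ indices }\omega.\tag{5}$$

If $(j,a)$ had two colours $\tau$ and $\tau'$, some index in the block of $\tau$ would be an exception for neither. This would give $\|u_j^\tau\|\le4\varepsilon$, which is impossible. So we have a colouring, and it satisfies (i).

*Proof of (ii).* Let $I\ne\emptyset$ be the set of positions of colour $\tau$ in a coloured word $z$. By (i), $I\subseteq J$. Some $\omega$ in the block of $\tau$ is an exception in (5) for no position of $z$. Then $\|\alpha_\omega z-u^\tau_I\|\le2\varepsilon$. As $Hz=0$, we get $\|Hu_I^\tau\|\le2\varepsilon h<\gamma$, and so $I\in\mathcal I$.

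*Proof of (iii).* We show that every nonempty $B$ has a point that is isolated with probability $O(|B|^{-2})$. A point isolated in $B$ is isolated in every subset that contains it. Deleting such points one at a time therefore bounds the expectation by $O(\sum_{l\ge1}l^{-2})=O(1)$.

Let $\kappa=|B|^{1/(n+1)}$. We may assume $\kappa\ge2n$. We first pass to a well spread subset, in analogy with the density argument of [6]. Choose an affine subspace $A$ of least dimension $d$ such that $B'=B\cap A$ has at least $\kappa^{d+1}$ points. The whole space qualifies, and $d\ge1$. By minimality, every proper affine subspace of $A$ contains fewer than $\kappa^d\le|B'|/\kappa$ points of $B'$. So $B'$ affinely spans $A$, and the direction space $\Lambda$ of $A$ is a rational subspace of words.

For at least a fraction $1-n/\kappa\ge1/2$ of the ordered pairs in $B'$, the difference has support $J$. Hence some sign vector $\sigma$ with support $J$ occurs for at least a fraction $2^{-n-1}$ of the pairs. The vector $-\sigma$ occurs equally often, so we may assume that $(\mathcal I(\Lambda),\sigma)$ is in the orientation. By averaging, there is $v^0\in B'$ for which

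$$Z=\{v-v^0:\ v\in B',\ \operatorname{sign}(v-v^0)=\sigma\}$$

has at least $2^{-n-1}|B'|$ elements. Choose $u\in\Lambda\cap U(\mathcal I(\Lambda))$ and a colour $\tau$ of this type with $\|u-u^\tau\|\le\varepsilon$.

Now reveal the $\alpha_\omega$ one at a time while maintaining a subset of $Z$, initially $Z$ itself. The target at step $\omega$ is $u$ in the block of $\tau$ and $0$ elsewhere. If at least a fraction $\zeta$ of the current words $z$ have $\alpha_\omega z$ within $\varepsilon$ of the target, keep only those. Otherwise record a failure and keep all of them.

The current set always has at least $\zeta^{|\mathcal O|}|Z|$ elements. So Proposition 5 applies at every step with $\delta=2^{n+1}\zeta^{-|\mathcal O|}/\kappa$, and the probability of failure given the past is $O(1/\kappa)$. The probability of $2n+2$ or more failures is thus $O(\kappa^{-2n-2})=O(|B|^{-2})$. With fewer failures, every surviving word satisfies (5) at all positions of $J$. Such a word is pure, so $v^0$ is not isolated. ∎

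### 5.2 Inequalities using the fractional variables

When $r=0$, any two nonzero words have intersecting supports, as in the intersecting codes of [3]. A coloured word then has at most one colour. When $r>0$, a word can consist of two disjoint parts of different colours. We use the products in (4) to keep our function nonnegative on such words.

**Theorem 2** *If (2) holds with $n\le3\rho$, there are instances with $m$ rows and $d_j^k=k$ such that $\operatorname{xc}(P)=\Omega(T^{n-\rho})$. Consequently, the lower bound in (1) holds for all fixed $m\ge1$ and $n\ge3$ with $n\ne4$.*

**PROOF.** Take $\theta_j=(L+1)^j$ for $j\notin F$.

*Pieces.* By Proposition 3, each type is either *simple*, with $\mathcal I=\{J\}$, or *split*, with $\mathcal I=\{J,I,J\setminus I\}$. Its *pieces* are $J$ in the first case, and the two *partners* $I$ and $J\setminus I$ in the second. A piece is always understood together with its type.

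A piece $p$ is *positive* or *negative* according to the sign $\sigma_{\max p}$. It is *flexible* if it meets $F$, and *rigid* otherwise. Two disjoint pieces cover at least $2\rho+2=n-r+1$ positions, so at least one of them is flexible. Three disjoint pieces do not fit in $N$.

We use the orientation consisting of

* the simple types whose piece is positive,
* the split types with a rigid piece whose flexible piece is positive,
* the split types with two flexible pieces of which at least one is negative.

Table 1 assigns three numbers to every piece of these types. The number $\nu_p$ records whether $p$ is negative.

*Table 1. Coefficients of the pieces.*

| Type | Piece $p$ | $\nu_p$ | $s_p$ | $w_p$ |
|---|---|---|---|---|
| simple | flexible | 0 | 1 | 1 |
| simple | rigid | 0 | 0 | 1 |
| split, both positive | flexible | 0 | 0 | 0 |
| split, both positive | rigid | 0 | 0 | 1 |
| split, opposite signs | positive (always flexible) | 0 | 1 | 1 |
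| split, opposite signs | negative | 1 | 0 | 0 |
| split, both negative | either (always flexible) | 1 | 1 | 1/2 |

The table has three properties.

(a) Only flexible pieces have $s_p=1$.

(b) Partners $p,q$ satisfy $s_p=\nu_q$, $s_q=\nu_p$ and $w_p+w_q=1$.

(c) Any disjoint pieces $p,q$ with $s_p=\nu_q$ and $s_q=\nu_p$ satisfy $w_p+w_q\le1$.

In (c), the case $\nu=s=0$ uses the fact that $p$ and $q$ cannot both be rigid. The other cases are read off the table.

*The function.* Fix an outcome of the colouring from Proposition 6 and a point $v^0\in V$. Write $z=v-v^0$. If position $j$ has a colour, let $p(j)$ be the piece of that colour containing $j$. It depends only on $j$ and $z_j$. Let $E(z)$ be the number of nonzero positions with no colour. Define

$$
\varphi(v)=1+ME(z)+\sum_{\substack{j\text{ coloured}\\ j=\min p(j)}}\big(s_{p(j)}\theta(z)-w_{p(j)}\big)-\sum_{j\text{ coloured}}\big(s_{p(j)}+\nu_{p(j)}\big)\theta_jz_j.\tag{6}
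$$

The least element of a flexible piece lies in $F$, so $\varphi$ is admissible by (a). Also $\varphi(v^0)=1$. Choose $M$ so large that $\varphi(v)\ge0$ whenever $E(z)>0$.

Suppose now that $z\ne0$ is coloured. By (ii), its support consists of one or two pieces. For each such piece $p$ we have $\max p\notin F$, because $|p|>r$. Since $|z_j|\le L$, the last term of $\theta(z_p)$ dominates the others. By (i), $\theta(z_p)$ is therefore a nonzero integer with the sign of $p$.

If there is one piece $p$, then

$$\varphi(v)=1-w_p+\nu_p|\theta(z)|\ge0.$$

If there are two pieces $p$ and $q$, then

$$\varphi(v)=1-w_p-w_q+(s_q-\nu_p)\,\theta(z_p)+(s_p-\nu_q)\,\theta(z_q).$$

The last two terms are nonnegative integers. If either is positive, then $\varphi(v)\ge0$ because $w_p+w_q\le2$. If both vanish, then $\varphi(v)\ge0$ by (c).

Thus $\varphi\ge0$ on $V$. The same two formulas, with (b), show that $\varphi(v)=0$ whenever $z$ is pure.

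*Counting.* Let $B_i$ be the support of the function $\psi_i$ in Proposition 4. These sets do not depend on the colouring or on $v^0$. Write $\varphi=\sum_i\mu_i\psi_i$ with $\mu\ge0$. Some $i$ has $\mu_i\psi_i(v^0)>0$. Then $v^0\in B_i$ and $\varphi>0$ on $B_i$, so $v^0$ is isolated in $B_i$.

So for every outcome of the colouring, each point of $V$ is isolated in some $B_i$. Taking expectations and using (iii) gives $|V|\le CD$. By (3), $\operatorname{xc}(P)=\Omega(T^{n-\rho})$.

Finally, let $e=\min\{\lceil(n+m)/2\rceil,\lfloor2n/3\rfloor\}$, $\rho=n-e$ and $r=2e-n-1$. Then $n=2\rho+r+1\le3\rho$ and $r\le m$. Also $r\ge0$ when $n\ge3$ and $n\ne4$. This gives the lower bound in (1). ∎

### 5.3 Four variables

For $n=4$, a word such as $(1,-1,1,-1)$ splits in two ways, and Table 1 no longer applies. We use slopes of two different magnitudes instead. The resulting function is small, rather than zero, at pure words.

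**Theorem 3** *There are one row instances with $n=4$ and $d_j^k=k$ such that $\operatorname{xc}(P)=\Omega(T^3)$.*

**PROOF.** Here $H=(1,1,1,1)$ and $F=\{1\}$. Put $K=(4L|V|)^2$ and $\theta(v)=v_3+Kv_4$. Call a two-element subset of $N$ a *front pair* if it contains 1, and a *back pair* otherwise. A back pair in a type is *positive* if $\sigma$ is positive at its larger index.

We choose an orientation and give each of its types a *slope* and a *mark* in $J$.

* If $\mathcal I$ contains no pair, keep both signs, with slope 0 and any mark.
* If $J$ is a front pair, keep both signs and mark position 1. The slope is 1 for $J=\{1,4\}$ and $1/K$ otherwise.
* If $\mathcal I$ contains exactly one back pair, keep the sign that makes it positive. The slope is 0 and the mark lies in that pair.
* Otherwise $\mathcal I$ contains two back pairs, as three would force $\Lambda=\{0\}$. Then $\Lambda$ is spanned by $(-1,-1,1,1)$, $(1,-1,-1,1)$ or $(1,-1,1,-1)$. Keep these sign vectors and mark the common element of the two back pairs. The first two types get slope 0. The third, which we call *exceptional*, gets slope $1/K$.

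All back pairs are now positive, except for $\{3,4\}$ in the exceptional type. The mark of that type is 2.

Fix a colouring and $v^0\in V$, and let $z=v-v^0$. Let $s_j$ be the slope of the colour of position $j$, or 0 if it has none. Call a position *marked* if it is the mark of its own colour, and let $G(z)$ count the marked positions. With $E$ as in (6), define

$$\varphi(v)=1+L/K+3KL\,E(z)-G(z)+(s_1-s_3)z_3+K(s_1-s_4)z_4.\tag{7}$$

This function is admissible, $\varphi(v^0)\ge1$, and $\varphi\le16KL\le K^2$. It is nonnegative when $E(z)>0$. If $z$ is pure, then $G(z)=1$ and the last two terms vanish, so $\varphi(v)=L/K$.

By (ii), any other nonzero coloured word consists of a front pair, a back pair, or one of each. Each pair has a single colour and at most one marked position. We check that $\varphi(v)\ge0$ in three cases.

1. *There is no back pair.* The last two terms of (7) vanish and $G(z)\le1$.
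2. *The back pair is $\{2,3\}$.* The last term vanishes. Since $z_3\ge1$ and $s_3\le1/K$, we have $(s_1-s_3)z_3\ge s_1-L/K$. If the front pair $\{1,4\}$ has a marked position, then $s_1=1$. Hence $G(z)\le1+s_1$, which suffices.
3. *The back pair contains 4.* All $s_j$ lie in $\{0,1/K\}$, so $(s_1-s_3)z_3\ge-L/K$. If the back pair has the exceptional type, it has no marked position, $z_4<0$ and $s_1\le s_4$. Then $G(z)\le1$ and the last term is nonnegative. Otherwise $s_4=0$ and $z_4\ge1$, so the last term is at least $Ks_1$. A marked position in the front pair forces $s_1=1/K$. Hence $G(z)\le1+Ks_1$, which again suffices.

Now apply Proposition 4. We may assume $D\le|V|$, and that each $\psi_i$ has maximum 1. In a representation $\varphi=\sum_i\mu_i\psi_i$ with $\mu\ge0$, we then have $\mu_i\le K^2$. Some $i$ satisfies $\mu_i\psi_i(v^0)\ge1/D$, and so $\psi_i(v^0)\ge K^{-3}$. Whenever $v-v^0$ is pure,

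$$\psi_i(v)\le\frac{L}{K\mu_i}\le\frac{DL}{K}\,\psi_i(v^0)<K^{-1/2}\psi_i(v^0).$$

Therefore $v^0$ is isolated in the first of the sets $\{v:\psi_i(v)\ge K^{-t/2}\}$, $t=1,\dots,6$, that contains it. These $6D$ sets do not depend on the colouring. Property (iii) gives $|V|\le6CD$, and (3) finishes the proof. ∎

Rows may be repeated, so for $n=4$ the exponent is 3 for every $m$. This completes the proof of (1). For the one row relaxation used in [8,15,17], Theorems 1–3 give $X(n,1,T)=\Theta(T^{\lfloor n/2\rfloor+1})$ for every fixed $n\ge3$.

## 6 The binary variables of the disaggregated model

In this section we compare $P$ with the polytope of segment choices. The model of [4,12] has a binary variable $y_j^k$ that selects the segment $[d_j^{k-1},d_j^k]$. Let $Y$ be the convex hull of the feasible vectors $y$. A description of $Y$ implies every cut in the variables $y$ alone, and it suffices for costs that are constant on each segment.

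**Theorem 4** *For fixed $n\ge3$ and $m\ge1$ we have $\operatorname{xc}(Y)=O(T^{\lceil n/2\rceil}\log^mT)$. There are instances with $\operatorname{xc}(Y)=\Omega(T^{\lceil n/2\rceil})$.*

**PROOF.** Since $g_{ij}\ge0$, a choice of segments is feasible exactly when its left endpoints satisfy the rows. Dividing $N$ into two halves and applying Proposition 2 with $d=m$ gives the upper bound.

For odd $n$, use Theorem 2 with $r=0$ and $\rho=(n-1)/2$. Its proof bounds the extension complexity of the face in Proposition 4. That face involves only breakpoints with index at most $3L\le T-1$. Under the identification $y_j^{k+1}=\lambda_j^k$, it is also a face of $Y$. For even $n$, add a variable with zero coefficients to the instance for $n-1$. ∎

## 7 Conclusions

For fixed $n\ge3$ and $m\ge1$, the worst-case size of a linear description of the *SOS2* model has exponent

$$\min\{\lceil(n+m)/2\rceil,\ \lfloor(2n+1)/3\rfloor\},$$

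except possibly when $n\ge7$, $n\equiv1\pmod3$ and $m\ge(n-1)/3$. In those cases our bounds are $(2n-2)/3$ and $(2n+1)/3$, and we do not know the true value. The logarithmic factor for $m\ge2$ is also left open.

The upper bound allows the jumps and fixed charges of [15], while the lower bounds need only continuous functions with equally spaced breakpoints. With at least $n/3$ rows, the worst-case size for $P$ exceeds that for a one row relaxation, and that for the binary variables, by a factor $T^{n/6-O(1)}$. These bounds concern exact descriptions that serve all objective functions at once. They do not bound the effort of branch-and-cut on a single objective, and we have not tried to control how the constants depend on $n$.
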